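# Unfolding intersecting d-dimensional manifolds in 2d+1 coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimate of intrinsic dimension is useful because it should tell us how many coordinates a data set needs. We prove that it does so for unions of manifolds with arbitrary intersections. If a metric space is the union of $k$ subsets, each embeddable in $\mathbb R^d$ with distortion $D$, then it embeds in $\mathbb R^{2d+1}$ with distortion at most $(2D)^{Ck}$, where $C$ depends only on $d$. Earlier gluing theorems use $k(d+1)-1$ coordinates, and in general $2d+1$ cannot be lowered. For $k$ patches of unit size with slope and curvature bounded by one, the distortion is polynomial in $k$ for fixed $d$. This bound is independent of the ambient dimension and of the angles of intersection, although linear maps may then be unable to remove even one coordinate. As a consequence, a finite union of bounded sets of conical dimension at most $d$, measured at a fixed neighborhood radius, has a bi-Lipschitz embedding in $\mathbb R^{2d+1}$.

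## 1 Introduction

Manifold learning replaces high-dimensional observations by a few coordinates that preserve their geometry [2]. The number of coordinates is usually chosen from an estimate of the intrinsic dimension $d$. For a compact smooth manifold this is justified by Whitney's theorem [3], which gives an embedding in $\mathbb R^{2d+1}$. Real data may instead consist of several pieces that cross, touch, or run alongside each other. Yang, Michea and Zha [1] introduced the *conical dimension* to estimate $d$ and locate intersections in such data. They ended by proposing to assemble the low-dimensional pieces along their intersections, in a space of somewhat higher dimension. We determine how high that dimension has to be when all distances must be preserved up to a bounded factor.

The known embedding results are of two kinds, linear and nonlinear. Random projections preserve distances on a manifold of bounded volume and positive reach [4], a hypothesis that excludes intersections. Generic projections give bi-Lipschitz embeddings of semialgebraic sets in $\mathbb R^{2d+1}$ [5], but for general sets of box dimension $d$ they guarantee only a Hölder inverse [6].

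Among nonlinear results, Luukkainen and Tukia [7] embed Lipschitz manifolds in $\mathbb R^{2d+1}$. This uses a chart on a whole neighborhood of every point, which an intersection point need not have. The theorems of Assouad [8] and of Naor and Neiman [9] need only covering bounds, but they preserve a fractional power of the distance. For arbitrary intersections, Lang and Plaut [10] showed that a union of two sets embeddable in $\mathbb R^a$ and $\mathbb R^b$ embeds in $\mathbb R^{a+b+1}$. Makarychev and Makarychev [11] obtained this with distortion independent of $a$ and $b$. Iterating either theorem over $k$ pieces uses $k(d+1)-1$ coordinates. The growth with $k$ of the distortion into Hilbert space is studied in [12].

In these gluing theorems every new piece costs new coordinates. We show that two pieces already cost as many as will ever be needed. Our construction first finds a map that is faithful near each point except at a bounded number of scales. It then repairs those scales within the same coordinates. The first step uses Whitney's extension and general position arguments [3]. The second uses random bump functions and the Lovász local lemma, one scale at a time, an idea taken from snowflake embeddings such as [9]. Two additional estimates drive the result. Each point is moved at boundedly many scales, so the distance itself is preserved. Few separated points have nearly the same image, so the optimal dimension suffices.

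Section 2 states the theorems and applies them to conical dimension. Section 3 gives the construction and the proofs. Section 4 presents examples showing what cannot be improved, and section 5 concludes.

## 2 Unions of sheets

**2.1 Notations and Definitions** Throughout, $d\ge1$ and $N=2d+1$. The letter $C$ denotes a positive constant that depends only on $d$ and may change from line to line. The distance in a metric space $X$ is $\rho$, and $|\cdot|$ is the Euclidean norm. Balls are closed. A set is *$r$-separated* if its mutual distances exceed $r$. A map $F$ has *distortion* at most $K$ if, for some $\lambda>0$,
$$\lambda\rho(x,y)\le|F(x)-F(y)|\le K\lambda\rho(x,y)\qquad\text{for all }x,y.$$

DEFINITION 2.1. *A subset $A$ of a metric space is a $D$-sheet, where $D\geq1$, if there is a map $\varphi:A\to\mathbb R^d$ with $\rho(x,y)\le|\varphi(x)-\varphi(y)|\le D\rho(x,y)$ for all $x,y\in A$.*

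A sheet need not be smooth, connected or of full dimension. It may have a boundary, and it may be an arbitrary non-uniform sample.

DEFINITION 2.2. *A patch in $\mathbb R^m$ is a set $\{p+u+h(u):u\in V,\ |u|\le1\}$, where $V$ is a $d$-dimensional subspace, $h$ takes values in $V^\perp$, $\|h'\|\le1$, and the derivative $h'$ is 1-Lipschitz.*

**2.2 Embedding dimension** Our main result makes no assumption on how the sheets meet.

THEOREM 2.1. *A metric space that is the union of $k$ $D$-sheets embeds in $\mathbb R^{2d+1}$ with distortion at most $(2D)^{Ck}$.*

When the curvature is bounded, the dependence on $k$ becomes polynomial.

THEOREM 2.2. *Let $\mathcal M\subset\mathbb R^m$ be a union of $k$ patches.*

*(a) $\mathcal M$ embeds in $\mathbb R^{2d+1}$ with distortion at most $(2k)^C$. This holds for the Euclidean distance and, if $\mathcal M$ is connected, for the shortest-path distance in $\mathcal M$.*

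*(b) Given only $d$, $k$ and a finite set $X\subset\mathcal M$, Algorithm 3.1 finds with probability at least $1/2$ an embedding of $X$, with the Euclidean distance, in $\mathbb R^{2d+1}$ with distortion at most $(2km)^C$. It uses a number of real operations and random draws polynomial in $|X|$ and $m$.*

The algorithm does not need to know which point lies on which patch, or where the patches intersect.

**2.3 Conical dimension** Following [1], the cone $C(x,V)$ consists of $x$ and the points $y$ such that $y-x$ makes an angle at most $\pi/4$ with the subspace $V$. A set $S$ has *conical dimension at most $d$ at radius $r$* if every $x\in S$ has a subspace $V_x$ of dimension at most $d$ with $S\cap B(x,r)\subset C(x,V_x)$.

COROLLARY 2.1. *Let $X\subset\mathbb R^m$ be the union of $\ell$ sets, each of conical dimension at most $d$ at radius $r$. Suppose that $X$ can be covered by $\nu$ sets of diameter at most $r$. Then $X$ embeds in $\mathbb R^{2d+1}$ with distortion bounded in terms of $d,m,\ell,\nu$ only.*

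*Proof.* The orthogonal projections of rank at most $d$ in $\mathbb R^m$ form a compact set. Take a finite $1/5$-net of it in operator norm. Assign to each point $x$ one of the $\ell$ sets containing it, one of the $\nu$ covering sets containing it, and a net element $\Pi$ within $1/5$ of the projection onto $V_x$. Two points with the same three labels satisfy
$$|x-y|\ge|\Pi(x-y)|\ge\Big(\frac1{\sqrt2}-\frac15\Big)|x-y|\ge\frac12|x-y|.$$
Each class is therefore a 2-sheet, and Theorem 2.1 applies. ∎

In particular, the distortion stays bounded as the number of sample points grows.

## 3 Computing the embedding

We use four standard facts.

First, it suffices to treat finite spaces. Normalize embeddings of finite subsets to have $\lambda=1$ and to send a fixed base point to $0$. The image of each point then lies in a fixed compact ball, and Tychonoff's theorem gives an embedding of the whole space with the same distortion. We may also take the sheets to be disjoint and nonempty.

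Second, comparing volumes in a chart shows that an $r$-separated subset $S$ of a $D$-sheet satisfies
$$|S|\le(3DR/r)^d\qquad\text{if }\operatorname{diam}S\le R\text{ and }r\le R. \tag{3.1}$$

Third, if $v$ is uniform in the unit ball of $\mathbb R^N$, then for all $a\in\mathbb R^N$ and $\lambda\ne0$,
$$\Pr(|a+\lambda v|\le s)\le(s/|\lambda|)^N. \tag{3.2}$$

Fourth, we use the local lemma [13]. Consider finitely many events, each determined by some members of a family of independent variables. Suppose that each has probability at most $p$ and shares variables with at most $\Delta$ others, where $\Delta\ge1$. If $ep(\Delta+1)\le1$, then some outcome avoids all the events. Such an outcome is found by repeatedly redrawing the variables of an event that holds, and the expected number of redrawings is at most the number of events [14].

**3.1 Repairing collapsed pairs** Given $\Phi:X\to\mathbb R^N$, call a pair $\{x,y\}$ *collapsed* if $|\Phi(x)-\Phi(y)|<2\rho(x,y)$.

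PROPOSITION 3.1. *Let $X$ be a finite metric space, let $P\ge2$, and let $\Phi:X\to\mathbb R^N$ be $P$-Lipschitz. Assume the following for all $0<r\le R$.*

*(1) An $r$-separated subset of a ball of radius $R$ has at most $P(R/r)^d$ points.*

*(2) There are at most $P$ functions $t_j:X\to[0,\infty)$, each 1-Lipschitz, such that every collapsed pair $\{x,y\}$ has a marked end $x$ satisfying $\rho(x,y)/P\le t_j(x)\le P\rho(x,y)$ for some $j$.*

*(3) For every 1-Lipschitz $g:X\to\mathbb R^N$, an $r$-separated subset of a ball of radius $R$ that $\Phi+g$ maps into a ball of radius $r$ has at most $P(R/r)^{1/2}$ points.*

*Then there is a 1-Lipschitz $g$ such that $\Phi+g$ has distortion at most $P^C$.*

Condition (2) limits the number of scales at which a point must be moved. Condition (3) limits the number of other places it must avoid when it moves.

*Proof.* Let $W\ge2P^2$ be a power of $P$ to be chosen below, and put $r_n=W^{-n}$ for $n\in\mathbb Z$. A collapsed pair has *level* $n$ if
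$$8Pr_n\le\rho(x,y)<8Pr_{n-1}.$$
Let $Z_n$ be a maximal $r_n$-separated subset of the marked ends of the pairs of level $n$. Only finitely many $Z_n$ are nonempty. For $z\in Z_n$ define the 1-Lipschitz bump
$$b_{n,z}(u)=\min\{r_n,\ \max\{0,\,2r_n-\rho(u,z)\}\}.$$

*The number of bumps at a point.* If $b_{n,z}(u)>0$, then by (2) some $t_j(u)$ lies in $[6r_n,9P^2Wr_n]$. The ratio of these endpoints is less than $W^2$, so each $j$ accounts for at most two values of $n$. By (1), at most $2^dP$ bumps of one level are nonzero at $u$. In total, at most $M=2^{d+1}P^2$ bumps are nonzero at any point.

We look for $g$ of the form
$$g=\frac1{2M}\sum_n\sum_{z\in Z_n}b_{n,z}\,v_{n,z},\qquad v_{n,z}\in\mathbb R^N,\quad |v_{n,z}|\le1. \tag{3.3}$$
At most $2M$ terms contribute to $g(u)-g(u')$, so $g$ and all its partial sums are 1-Lipschitz. The terms of level at least $n$ together move any point by at most $r_n/2$. Let $F_n$ be $\Phi$ plus the terms of level at most $n$. We choose the vectors in increasing order of level so that
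$$|F_n(x)-F_n(y)|\ge2r_{n+1}\qquad\text{for every pair of level }n. \tag{3.4}$$

*Choosing one level.* Suppose $F_{n-1}$ is fixed, and write $r=r_n$. Draw the $v_{n,z}$ independently and uniformly from the unit ball. Let $Y$ be a maximal $r$-separated subset of $X$. Call $(z,w)\in Z_n\times Y$ *exposed* if
$$3r\le\rho(z,w)\le9PWr\qquad\text{and}\qquad|F_{n-1}(z)-F_{n-1}(w)|\le4Pr.$$
For an exposed pair, let $E(z,w)$ be the event that $|F_n(x)-F_n(y)|<2r/W$ for some $x\in B(z,r)$ and $y\in B(w,r)$.

Suppose a pair of level $n$ with marked end $x$ violates (3.4). Choose $z\in Z_n$ and $w\in Y$ within distance $r$ of $x$ and $y$, respectively. The required bounds on $\rho(z,w)$ hold, and
$$|F_{n-1}(z)-F_{n-1}(w)|\le2(P+1)r+r+2r/W\le4Pr.$$
Thus $(z,w)$ is exposed and $E(z,w)$ holds. It is therefore enough to avoid all these events.

To bound the probability of $E(z,w)$, take maximal $r/(2PW)$-separated subsets of the two balls. By (1), each has at most $P(2PW)^d$ points. Since $F_n$ is $(P+1)$-Lipschitz, the event forces $|F_n(x)-F_n(y)|<4r/W$ for a pair of net points. The bump $b_{n,z}$ equals $r$ on the first ball and vanishes on the second. Conditioning on all vectors except $v_{n,z}$ and using (3.2), we obtain
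$$\Pr E(z,w)\le P^2(2PW)^{2d}\,(8M/W)^{2d+1}\le P^C/W. \tag{3.5}$$

The event $E(z,w)$ depends only on the vectors whose centers lie within $3r$ of $z$ or $w$. An event sharing a variable with it therefore has an end within $6r$ of $z$ or $w$. By (1), there are at most $P^C$ such points of $Z_n\cup Y$. Fix one of them. Its exposed partners belong to the $r$-separated sets $Z_n$ and $Y$, lie in a ball of radius $9PWr$, and are mapped by $F_{n-1}$ into a ball of radius $4Pr$. Cover the latter ball by $(9P)^N$ balls of radius $r$ and apply (3). This gives at most $P^CW^{1/2}$ partners. Hence we may take
$$\Delta\le P^CW^{1/2}. \tag{3.6}$$

The constants in (3.5) and (3.6) do not depend on $W$. The local lemma therefore applies when $W$ is a sufficiently large power of $P$, with exponent depending only on $d$. This establishes (3.4).

*The final map.* Put $F=\Phi+g$, which is $(P+1)$-Lipschitz. A pair that is not collapsed satisfies $|F(x)-F(y)|\ge\rho(x,y)$. For a pair of level $n$, the later levels move each end by at most $r_{n+1}/2$, so
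$$|F(x)-F(y)|\ge r_{n+1}\ge\frac{\rho(x,y)}{8PW^2}.$$
The distortion is at most $8P(P+1)W^2\le P^C$. ∎

REMARK 3.1. *The single coordinate beyond $2d$ gains a factor $1/W$ in (3.5). Condition (1) alone would give a dependency of order $W^d$, which this gain cannot absorb. That is why condition (3) is needed.*

**3.2 Algorithm for patches** For patches, a random linear map is an adequate starting point.

*Proof of Theorem 2.2.* Let the patches be given by $V_a$ and $h_a$, for $1\le a\le k$. Both distances in the theorem satisfy $\rho(x,y)\ge|x-y|$. For points of one patch with parameters $u,u'$, both satisfy
$$|u-u'|\le\rho(x,y)\le\sqrt2\,|u-u'|.$$
In particular, patches are $\sqrt2$-sheets.

Let $V$ be any subspace containing all the $V_a$. Write $\mu$ for its dimension and $\Pi$ for the orthogonal projection onto it. In an orthonormal basis of $V$, let $G:V\to\mathbb R^N$ have independent columns uniform in the unit ball. Then $\|G\|\le\sqrt\mu$. Consider the vectors
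$$\xi=\Pi(\theta+h_a'(u)\theta),\qquad u,\theta\in V_a,\quad|u|\le1,\quad|\theta|=1.$$
Each has norm at least 1, because its projection onto $V_a$ is $\theta$. Some coordinate of $\xi$ thus has absolute value at least $\mu^{-1/2}$, and (3.2) gives $\Pr(|G\xi|\le2s)\le(2s\sqrt\mu)^N$.

For each $a$, the vector $\xi$ is a 2-Lipschitz function of $(u,\theta)$. For $s\le1$, the whole family therefore has an $s/\sqrt\mu$-net with at most $Ck(\sqrt\mu/s)^{2d-1}$ elements. By a union bound, $|G\xi|\ge s$ for every $\xi$, except with probability $Ck\mu^{2d}s^2$. Choose $s=ck^{-1/2}\mu^{-d}$, with $c=c(d)\le1$ small enough to make this probability at most $1/4$.

Fix such a $G$. Cut the patches into $q\le Ck(\sqrt\mu/s)^d$ pieces of parameter diameter at most $s/(2\sqrt\mu)$. Within one piece, Taylor's formula gives
$$|G\Pi(x-y)|\ge s|u-u'|-\tfrac12\sqrt\mu\,|u-u'|^2\ge\tfrac s2\,\rho(x,y).$$
Thus $\Phi=(6/s)G\Pi$ expands distances within each piece by a factor of at least 3. It is $L$-Lipschitz with $L=6\sqrt\mu/s$.

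Let $X\subset\mathcal M$ be finite, and partition it into nonempty sets $A_b$ according to these pieces. We check Proposition 3.1 for any $P\ge\max\{9^dq,\,L+3\}$. Condition (1) follows from (3.1). For (2), put $t_b=\operatorname{dist}(\cdot,A_b)$. If $y\in A_b$, then $t_b(x)\le\rho(x,y)$, and comparison with a nearest point of $A_b$ gives
$$|\Phi(x)-\Phi(y)|\ge3\rho(x,y)-(L+3)t_b(x).$$
A collapsed pair therefore has $t_b(x)>\rho(x,y)/(L+3)$. This argument allows *either* end to be marked. For (3), the map $\Phi+g$ expands each $A_b$ by at least 2, so the set in question has at most one point in each $A_b$.

The resulting distortion is at most $(2k\mu)^C$. Taking $V=V_1+\dots+V_k$, so that $\mu\le kd$, proves (a).

For (b), take $V=\mathbb R^m$. Then $s$, $P$ and $W$ can be chosen from $d,k,m$ alone. Since either end of a pair may be marked, the functions $t_b$ are needed only in the analysis. The construction becomes the following.

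ALGORITHM 3.1. Unfold(X, d, k)

```
1  draw G and set F = Φ = (6/s)G
2  list the pairs collapsed by Φ, mark one end of each, and group them by level
3  for each nonempty level n, from coarse to fine
4      choose the nets Z_n and Y greedily, and list the exposed pairs
5      draw the vectors v_{n,z}
6      while some event E(z,w) holds
7          redraw the vectors with centers within 3r_n of z or w
8      add the terms of level n in (3.3) to F
9  output F
```

There are at most $|X|^2$ levels, and at most $|X|^2$ events at each level. Each event can be checked in polynomial time. The matrix $G$ is suitable with probability at least $3/4$, and in that case the expected total number of redrawings is at most $|X|^4$. If we stop after $4|X|^4$ redrawings, Markov's inequality gives success probability at least $9/16$. ∎

**3.3 Adding one sheet** General sheets need not have tangent planes that vary continuously, and their charts may be unrelated. We build the starting map one sheet at a time. The new sheet only has to be embedded at scales below its distance from the earlier ones.

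LEMMA 3.1. *There is $C_0=C_0(d)\ge3$ such that the following holds with $Q=C_0D$. Let a finite metric space be the disjoint union of a nonempty set $Y$ and a $D$-sheet $A$, and put $t=\operatorname{dist}(\cdot,Y)$. For $L>0$, every $L$-Lipschitz map $\Phi:Y\to\mathbb R^N$ has a $QL$-Lipschitz extension such that*
$$|\Phi(x)-\Phi(y)|\ge3L\rho(x,y)\qquad\text{whenever }x,y\in A\text{ and }\rho(x,y)\le t(x)/Q.$$

*Proof.* We show that every 1-Lipschitz $f:Y\to\mathbb R^N$ has a $CD$-Lipschitz extension with local lower bound $\tau/2$, where $\tau\in(0,1)$ depends only on $d$. Applying this to $f=\tau\Phi/(6L)$ and rescaling proves the lemma.

Identify $A$ with its image in $\mathbb R^d$, so that $\rho(x,y)\le|x-y|\le D\rho(x,y)$ on $A$. Let $\pi x$ be a nearest point of $Y$ to $x$, and put $r_x=t(x)/20$. Choose a maximal set $Z\subset A$ whose distinct points satisfy $|z-z'|>\min(r_z,r_{z'})$. Every $x\in A$ then has a center $z\in Z$ with
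$$|x-z|\le r_z,\qquad\text{and hence}\qquad19r_z\le t(x)\le21r_z. \tag{3.7}$$

Call $z,z'$ neighbors if the Euclidean balls $B(z,3r_z)$ and $B(z',3r_{z'})$ meet. Neighbors satisfy $|r_z-r_{z'}|\le\frac3{20}(r_z+r_{z'})$, so their radii differ by a factor less than 2. By volume comparison, each center has at most $C$ neighbors.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ equal to 1 on $B(0,2)$ and supported in $B(0,3)$. Put $\chi_z(u)=\chi((u-z)/r_z)$ and $B_z=B(z,2r_z)$. On the union of the $B_z$, define
$$F(u)=\frac{\sum_z\chi_z(u)f(\pi z)}{\sum_z\chi_z(u)}+\sum_z\chi_z(u)\,H_z(u-z),$$
where all columns of the $N\times d$ matrices $H_z$ are independent and uniform in the unit ball. The denominator is at least 1, and neighbors satisfy $|f(\pi z)-f(\pi z')|\le Cr_z$. Consequently, for every choice of the matrices,
$$|F-f(\pi z)|\le Cr_z,\qquad\|F'\|\le C,\qquad\|F''\|\le C/r_z\qquad\text{on }B_z. \tag{3.8}$$
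Set $F=f$ on $Y$.

*Upper bound.* By (3.7) and (3.8), $|F(x)-f(\pi x)|\le Ct(x)$ at every point. Hence
$$|F(x)-F(y)|\le\rho(x,y)+C\,(t(x)+t(y)).$$
If one of the points is in $Y$, this is at most $C\rho(x,y)$. Suppose both are in $A$, and let $z$ be a center for $x$. If $|x-y|>r_z$, then $t(x)+t(y)\le43|x-y|$. Otherwise the segment from $x$ to $y$ lies in $B_z$, where $\|F'\|\le C$. In both cases $|F(x)-F(y)|\le CD\rho(x,y)$.

*Lower bound.* Let $E_z$ be the event that $|F'(u)\theta|<\tau$ for some $u\in B_z$ and some unit vector $\theta$. By (3.8), this forces $|F'(u)\theta|<2\tau$ at a point of a fixed net of at most $C\tau^{-(2d-1)}$ pairs $(u,\theta)$. Since $\chi_z=1$ on $B_z$, the vector $F'(u)\theta$ equals $H_z\theta$ plus terms independent of $H_z$. Some coordinate of $\theta$ has absolute value at least $d^{-1/2}$, so (3.2) gives $\Pr E_z\le C\tau^2$.

Each $E_z$ shares variables with at most $C$ other events. For a small enough $\tau=\tau(d)$, the local lemma lets us avoid them all. The bound on $F''$ then gives
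$$|F(u)-F(u')|\ge\tfrac\tau2|u-u'|\qquad\text{for }u,u'\in B_z\text{ with }|u-u'|\le\tau r_z/C.$$
Finally, let $x,y\in A$ satisfy $\rho(x,y)\le t(x)/Q$, and let $z$ be a center for $x$. Then $|x-y|\le21r_z/C_0$. For large $C_0$, both points lie in $B_z$ and the last estimate applies. ∎

**3.4 Counting overlaps** Let $X$ be the disjoint union of finite nonempty $D$-sheets $A_1,\dots,A_k$. Put
$$X_j=A_1\cup\dots\cup A_j,\qquad t_j=\operatorname{dist}(\cdot,X_{j-1}),$$
with $t_1=\infty$ and $t_{k+1}=0$. Start with three times the chart of $A_1$, and apply Lemma 3.1 successively. We obtain $\Phi:X\to\mathbb R^N$ that is $Q^j$-Lipschitz on $X_j$ and satisfies
$$|\Phi(x)-\Phi(y)|\ge3Q^{j-1}\rho(x,y)\qquad\text{if }x,y\in A_j\text{ and }\rho(x,y)\le t_j(x)/Q. \tag{3.9}$$
This map need not be injective, even on one sheet. The next lemma bounds its overlaps in a way that survives perturbation.

LEMMA 3.2. *Let $F=\Phi+g$, where $g$ is 1-Lipschitz. Let $m_j$ be the least number such that, whenever $0<r\le R$, every $r$-separated $S\subset X_j$ with*
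$$\operatorname{diam}S\le R\qquad\text{and}\qquad\operatorname{diam}F(S)\le Q^jr$$
*has at most $m_j(R/r)^{1/2}$ points. Then $m_j\le Q^{Cj}$.*

*Proof.* The map $F$ is $2Q^j$-Lipschitz on $X_j$, and it expands the pairs in (3.9) by at least $Q^{j-1}$. For $j=1$ it follows that $\operatorname{diam}S\le Qr$, so (3.1) gives $m_1\le Q^C$. We prove that $m_j\le Q^Cm_{j-1}$ for $j\ge2$.

A subset of $\mathbb R^N$ of diameter at most $5Q^js$ can be cut into $Q^C$ sets of diameter at most $Q^{j-1}s$. Thus an $s$-separated set $T\subset X_{j-1}$ with $\operatorname{diam}T\le R'$, $s\le R'$ and $\operatorname{diam}F(T)\le5Q^js$ satisfies
$$|T|\le Q^Cm_{j-1}(R'/s)^{1/2}. \tag{3.10}$$
In particular, $|S\cap X_{j-1}|\le Q^Cm_{j-1}(R/r)^{1/2}$.

Split $S\cap A_j$ into the set $S_0$ where $t_j\le r$, and the sets $S_i$, $i\ge1$, where $2^{i-1}r<t_j\le2^ir$. Fix $i$ and put $s=2^ir$. Let $\pi$ be a nearest-point map onto $X_{j-1}$. Then
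$$\operatorname{diam}\pi(S_i)\le R+2s,\qquad\operatorname{diam}F(\pi(S_i))\le Q^jr+4Q^js\le5Q^js.$$
Apply (3.10) to a maximal $s$-separated subset of $\pi(S_i)$. It follows that $S_i$ is covered by at most $Q^Cm_{j-1}(2+R/s)^{1/2}$ balls of radius $2s$.

Each of these balls contains at most $Q^C$ points of $S_i$. For $i=0$, this is (3.1). For $i\ge1$, use (3.1) to cut the points of $S_i$ in the ball into $Q^C$ parts of diameter at most $s/(2Q)$. Since $t_j>s/2$, inequality (3.9) applies within each part. Each part therefore has diameter at most $Q^jr/Q^{j-1}=Qr$, and so contains at most $Q^C$ points. We conclude that
$$|S_i|\le Q^Cm_{j-1}\,(2+2^{-i}R/r)^{1/2}.$$

For indices with $2^ir\le4R$, the last factor is at most $3\cdot2^{-i/2}(R/r)^{1/2}$, and these terms form a geometric series. For the other indices, $t_j>2R$ on $S_i$. Since $t_j$ varies by at most $R$ on $S$, at most two of these sets are nonempty, and for each the last factor is at most $3/2$. Summing gives $|S|\le Q^Cm_{j-1}(R/r)^{1/2}$. ∎

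*Proof of Theorem 2.1.* We apply Proposition 3.1 to the map $\Phi$ just constructed, with $P=Q^{Ck}$ for a sufficiently large $C$. Condition (1) follows from (3.1), since $k(6D)^d\le P$. Condition (3) follows from Lemma 3.2 with $j=k$.

For condition (2), we use the functions $t_2,\dots,t_k$. Put $\Gamma=2Q^k+6\le P$. Let $\delta=\rho(x,y)>0$, and suppose that none of the numbers $t_j(x),t_j(y)$ lies in $[\delta/\Gamma,\Gamma\delta]$. We show that the pair is not collapsed.

Let $j\le k$ be the largest index with $t_j(x)>\Gamma\delta$. Then $t_{j+1}(x)<\delta/\Gamma$. This gives $t_{j+1}(y)\le2\delta$, and hence also $t_{j+1}(y)<\delta/\Gamma$. Let $x',y'$ be nearest points of $X_j$ to $x,y$. Both are within $2\delta$ of $x$, so neither belongs to $X_{j-1}$. They therefore lie in $A_j$. Moreover,
$$\rho(x',y')\le2\delta\le(\Gamma-1)\delta/Q\le t_j(x')/Q.$$
By (3.9) and the Lipschitz bound for $\Phi$,
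$$|\Phi(x)-\Phi(y)|\ge3\Big(1-\frac2\Gamma\Big)\delta-\frac{2Q^k}{\Gamma}\,\delta=2\delta.$$
This proves (2). Proposition 3.1 now gives distortion at most $P^C\le(2D)^{Ck}$. ∎

## 4 Examples

**4.1 The number of coordinates** By the van Kampen–Flores theorem [15, Theorem 5.1.1], the $d$-skeleton of a $(2d+2)$-simplex has no continuous injection into $\mathbb R^{2d}$. After scaling, it is contained in a union of $\binom{2d+3}{d+1}$ flat patches. Hence $2d+1$ cannot be replaced by $2d$ in either theorem, whatever distortion is allowed. By the compactness argument of section 3, the finite samples of this set require unbounded distortion in $\mathbb R^{2d}$.

**4.2 The growth of distortion** Consider $k$ parallel flat patches whose centers are equidistant. An embedding with distortion $K$, normalized so that the centers have images at least 1 apart, places $k$ disjoint open balls of radius $1/2$ in a ball of radius $K+1/2$. Therefore
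$$K\ge\tfrac12\big(k^{1/(2d+1)}-1\big).$$
For fixed $d$, the worst distortion in Theorem 2.2(a) thus lies between two positive powers of $k$, up to constant factors.

The same count shows that the bound in Corollary 2.1 must depend on $m$. The basis vectors $e_1,\dots,e_m$ form an equidistant set of conical dimension one, because $e_j-e_i$ makes an angle $\pi/4$ with the line spanned by $e_i$.

**4.3 Linear and smooth maps** For every $m>d$, there are two smooth patches in $\mathbb R^m$ whose union admits no bi-Lipschitz reduction of dimension by a $C^1$ map of the ambient space.

Let $V=\mathbb R^d\subset\mathbb R^m$. Choose distinct nonzero points $u_i\to0$ in the open unit ball of $V$, and smooth bumps $\beta_i$ with disjoint supports and $\beta_i(u_i)=1$. Choose unit vectors $n_i\in V^\perp$ such that every unit vector of $V^\perp$ is a subsequential limit. If $c_i>0$ tends to zero quickly enough, then $h=\sum_ic_i\beta_in_i$ is smooth and its graph is a patch. The second patch is the unit ball of $V$.

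Fix $v\in V$. For large $i$, the points $u_i+c_in_i$ and $u_i-c_iv$ belong to the union. They tend to $0$, and their difference is $c_i(v+n_i)$. Suppose that a $C^1$ map $\Psi$ satisfies $|\Psi(x)-\Psi(y)|\ge\lambda|x-y|$ on the union, with $\lambda>0$. Passing to limits gives
$$|\Psi'(0)(v+n)|\ge\lambda|v+n|$$
for every $v\in V$ and every unit $n\in V^\perp$. Multiples of these vectors are dense in $\mathbb R^m$, so $\Psi'(0)$ is injective and $\Psi$ needs at least $m$ coordinates. Theorem 2.2 embeds the same set in $2d+1$ coordinates, with distortion depending only on $d$.

## 5 Conclusions and Remarks

Finitely many $d$-dimensional sheets can always be assembled in $2d+1$ coordinates, with all intersections retained and all distances preserved up to a bounded factor. The number of coordinates is optimal. It does not depend on the number of sheets, their smoothness or the way they meet. This answers the question of target dimension for the assembly proposed in [1], and shows that the conical dimension of the pieces bounds the number of coordinates the data need.

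The exponents in our distortion bounds depend on $d$ and are large, so the algorithm is a theoretical guarantee rather than a tested method. The points are also assumed to lie on the sheets, and we have not treated noise. For general sheets, we do not know whether exponential growth in $k$ is necessary. It enters only through the starting map of sections 3.3 and 3.4. A starting map satisfying Proposition 3.1 with $P$ polynomial in $k$ would remove it.

## References

[1] X. Yang, S. Michea and H. Zha, Conical dimension as an intrinsic dimension estimator and its applications, *SIAM International Conference on Data Mining*, 2007.

[2] J. Tenenbaum, V. de Silva and J. Langford, A global geometric framework for nonlinear dimensionality reduction, *Science* 290, 2000.

[3] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* 36, 1934; Differentiable manifolds, *Ann. of Math.* 37, 1936.

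[4] R. Baraniuk and M. Wakin, Random projections of smooth manifolds, *Found. Comput. Math.* 9, 2009.

[5] L. Birbrair, A. Fernandes and Z. Jelonek, On the extension of bi-Lipschitz mappings, *Selecta Math.* 27, 2021.

[6] B. Hunt and V. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, *Nonlinearity* 12, 1999.

[7] J. Luukkainen and P. Tukia, Quasisymmetric and Lipschitz approximation of embeddings, *Ann. Acad. Sci. Fenn. Ser. A I Math.* 6, 1981.

[8] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111, 1983.

[9] A. Naor and O. Neiman, Assouad's theorem with dimension independent of the snowflaking, *Rev. Mat. Iberoam.* 28, 2012.

[10] U. Lang and C. Plaut, Bilipschitz embeddings of metric spaces into space forms, *Geom. Dedicata* 87, 2001.

[11] K. Makarychev and Y. Makarychev, A union of Euclidean metric spaces is Euclidean, *Discrete Analysis*, 2016.

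[12] D. Chakarov, S. Mahabadi, Y. Makarychev and A. Vakilian, Bourgain's theorem for a union of Euclidean metric spaces, arXiv:2611.08546, 2026.

[13] P. Erdős and L. Lovász, Problems and results on 3-chromatic hypergraphs and some related questions, in *Infinite and Finite Sets*, North-Holland, 1975.

[14] R. Moser and G. Tardos, A constructive proof of the general Lovász local lemma, *J. ACM* 57, 2010.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.
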